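\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Speed Limit for Small-Ensemble Kalman Inversion\\
with Planned Exploration or Inexact Inner Products}
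\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inflated ensemble Kalman inversion solves linear least-squares problems at a
rate independent of conditioning, but only inside the span of its ensemble.
Dropout and additive noise leave that span, at rates that deteriorate with
conditioning. We prove that this loss is unavoidable for a large class of
methods, and we determine its size to within a factor of two.
In dimension $d$, the methods hold at most $J=o(d)$ forward responses at a time
and use them through inner products, as a Kalman gain does. Their weights and
scalar memory are unrestricted. We assume either that inner products are exact
and exploration directions are fixed at least $d$ evaluations in advance, which
covers projected dropout and additive noise, or that exploration is arbitrary
and normalized inner products carry independent Gaussian errors of size
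$\sigma\gg\sqrt J/d$. For fixed $t$ and fixed condition number $\kappa\ge2$ of
the forward map, the worst-case relative mean-square error after $td$
evaluations is at least $e^{-s(t+1)}-o(1)$, where
\[
\frac{e^s-1}{s}=\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^2 .
\]
With exact inner products and three stored responses, the exponent $s$ is
attained on our random hard problems, and an exponent of at least $s/2$ is
attained on all problems. For large $\kappa$ and small $\varepsilon$, the optimal
number of evaluations for accuracy $\varepsilon$ in this regime therefore lies,
to leading order, between $\frac18$ and $\frac14$ times
$d\kappa\log(1/\varepsilon)$.
\end{abstract}

\section{Introduction}

Calibrating a model against data often comes down to the weighted least-squares
problem
\begin{equation}
\label{eq:nlsq}
\min_{\theta\in\R^d}\ \frac12\bigl\|\Sigma_\nu^{-1/2}(x-\mathcal F(\theta))\bigr\|^2 ,
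\end{equation}
where $\mathcal F$ can be evaluated but has no available adjoint. Ensemble Kalman
inversion (EKI)~\cite{ILS} treats \eqref{eq:nlsq} by evaluating $\mathcal F$ on a
set of particles and recombining them with weights computed from the responses.
In large applications the number of particles is far below $d$, and the basic
method never leaves their affine span.

Che, Huang, Mao and Wang~\cite{CHMW} combine covariance inflation with a projected
dropout step, in a method called IPD-EAKI. For linear problems they find two
different rates. Inside the initial span, the contraction factor does not involve
the condition number $\kappa$ of the whitened forward map. Outside it, with $N_p$
particles, they prove a factor $1-\beta$ with an explicit $\beta$ that is at most
of order $N_p/(d\kappa^2)$. Their experiments also slow down as $\kappa$ grows.

This leaves a basic design question. Can better weights, better exploration or a
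moving ensemble subspace extend the first behavior to the whole space? Counting
information does not settle the matter. A set of $J$ responses supplies about
$J^2/2$ inner products, so $d$ evaluations yield as many numbers as about $J/2$
gradients. One could hope that $J\approx\kappa$ removes the effect of
conditioning. We show that, in the two settings described below, no $J=o(d)$ does
so. Such an ensemble improves the worst-case exponent per evaluation by at most a
factor of two over a method that stores three responses.

\subsection{Contributions}

We study \emph{ensemble-space methods}, which store at most $J$ responses and see
them only through inner products. In setting (A), inner products are exact and
each exploration direction is fixed at least $d$ evaluations before it is used.
This includes IPD-EAKI. In setting (B), exploration is fully adaptive and the
normalized inner products have independent Gaussian errors of size $\sigma$.

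\begin{enumerate}
\item We prove a nonasymptotic lower bound for all randomized methods in either
setting (Theorem~\ref{thm:lower}). If $J/d\to0$, and in (B) also
$\sigma d/\sqrt J\to\infty$, the squared error cannot decay faster than $e^{-s}$
per $d$ evaluations over any fixed number of such sweeps. The exponent $s$ is
explicit, and $s\sim8/\kappa$ for large $\kappa$.

\item We show that $s$ is the exact exponent for the random problems used in the
proof. With exact inner products it is attained by a block form of successive
over-relaxation. On arbitrary problems, Chebyshev iteration attains at least $s/2$
(Theorem~\ref{thm:upper}).

\item We deduce the evaluation complexity to within a factor of two, and the bound
$\beta\le(s+o(1))N_p/d$ on any contraction rate that holds with a prefactor
independent of $d$. In setting (A), a cost of $O(d)$ evaluations uniformly in
$\kappa$ is possible if and only if $J$ is at least proportional to $d$
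(Corollary~\ref{cor:main}).
\end{enumerate}

\subsection{Literature Review}

\subsubsection{Exploration in ensemble Kalman inversion}

The subspace restriction has been lifted by localization~\cite{TM}, by
dropout~\cite{LRT,CHMW}, and by additive noise~\cite{LLSW}. The exponential rates
proved in~\cite{LRT,CHMW,LLSW} all depend on conditioning. Latz et
al.~\cite[Section~4.5]{LLSW} note that their noise breaks affine invariance, and
that restoring it would require the inverse Hessian. Momentum has been added to EKI
in~\cite{VBD}. Accelerated random search~\cite{NS} has cost of order $d\kappa$ up to
logarithms.

The closest lower bound in this literature is that of Liu, Reich and
Tong~\cite{LRT}, who show that order $d$ evaluations are necessary. See~\cite{DEM,HHT}
for related results on transpose-free linear algebra. Those bounds allow all
responses to be stored. They cannot exceed $d$ and therefore cannot detect
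conditioning.

\subsubsection{Oracle lower bounds}

For randomized algorithms that multiply by the Hessian, lower bounds based on random
matrices appear in~\cite{Sim,BHSW}, and the order $\kappa\log(1/\varepsilon)$ is
established in~\cite{DEM,Sha}. Together with the results above, this gives
ensemble methods a lower bound of order $d+\kappa\log(1/\varepsilon)$ evaluations.
We obtain the product of the two terms.

Product bounds are known for finite-sum and coordinate methods with oblivious
coefficients~\cite{AS}. They are also known for deterministic function-value methods
on smooth strongly convex functions, without the factor
$\log(1/\varepsilon)$~\cite{Wu}. Kacham and Woodruff~\cite{KW} bound the number of
rounds of adaptive linear measurements needed for low-rank matrix recovery. Here the
problem is quadratic, the coefficients are fully adaptive, and every evaluation
returns up to $J$ numbers, where $J$ may be almost as large as $d$.

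The use of a shifted Wigner matrix as a hard Hessian goes back at least
to~\cite{Sim}. Our argument has no planted spike and no reduction to Krylov methods.
It derives a renewal inequality for the conditional variance of the minimizer. The
matching algorithms are classical~\cite{Young,GV}. The correction term in our
analysis of over-relaxation is the Onsager term of approximate message
passing~\cite{BM}, whose optimality among first-order methods is studied
in~\cite{CMW}.

\subsection{Organization}

Section~\ref{sec:problem} fixes the problem class. Section~\ref{sec:methods} defines
ensemble-space methods and gives examples. Section~\ref{sec:theory} contains the
theorems and their proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Linear Inverse Problem and Error Measure}
\label{sec:problem}

Let $\mathcal F$ be linear. Absorb $\Sigma_\nu^{-1/2}$ into the forward matrix and the
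data, and translate the initial mean to $0$. Then \eqref{eq:nlsq} becomes
\[
\Phi(m)=\tfrac12\|x-Fm\|^2,\qquad H=F^TF,\qquad b=F^Tx,\qquad m^*=H^{-1}b .
\]
A Gaussian prior is included by augmenting $F$ and $x$, and $m^*$ is then the
posterior mean. Let $\cP_\kappa$ be the set of problems with $m^*\ne0$ and all
singular values of $F$ in $[1/\kappa,1]$. The number of observations is unrestricted.
The \emph{worst-case error} of a method with output $m$ is
\begin{equation}
\label{eq:risk}
\mathcal E=\sup_{\cP_\kappa}\frac{\E\|m-m^*\|^2}{\|m^*\|^2}.
\end{equation}

Throughout, $\kappa\ge2$. Define $q$ and $s=s(\kappa)>0$ by
\begin{equation}
\label{eq:s}
q=\frac{\kappa-1}{\kappa+1},\qquad q^2\int_0^1e^{s\tau}\,d\tau=1 .
\end{equation}
The integral lies between $e^{s/2}$ and $e^s$. Hence
\begin{equation}
\label{eq:s-bounds}
\frac4\kappa\le2\log\frac1q\le s\le4\log\frac1q\le\frac8{\kappa-1},
\end{equation}
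and expanding \eqref{eq:s} gives $s\sim8/\kappa$ as $\kappa\to\infty$.

\section{Ensemble-Space Methods}
\label{sec:methods}

\subsection{The class of methods}

Let $Z$ be a matrix of parameter anomalies, $Y=FZ$ their responses, and $r$ a
residual. For $\gamma>0$, the Kalman increment can be written as
\begin{equation}
\label{eq:push}
ZY^T(YY^T+\gamma I)^{-1}r=Z(Y^TY+\gamma I)^{-1}Y^Tr .
\end{equation}
The weights on the right involve the responses only through inner products. The next
definition keeps this feature and the limit on storage.

\begin{definition}
\label{def:method}
An \emph{ensemble-space method of width $J$} starts from $\cS_0=\{0\}$. At step
$n=1,\dots,T$ it does the following.
\begin{enumerate}
\item \textbf{Exploration.} It chooses $v_n\in\R^d$ and evaluates $Fv_n$. It now holds
the responses on $\cW_n=\cS_{n-1}+\Span\{v_n\}$.
\item \textbf{Reading.} For up to $J$ successively chosen pairs $w,w'\in\cW_n$, it
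receives
\begin{equation}
\label{eq:reading}
\langle Fw,Fw'\rangle+\sigma\|w\|\,\|w'\|\,\xi ,
\end{equation}
where the $\xi$ are independent standard normal variables. The numbers $\|x\|^2$ and
$\langle Fw,x\rangle$, $w\in\cW_n$, are available exactly and at no cost.
\item \textbf{Recombination.} It keeps the responses on a subspace
$\cS_n\subseteq\cW_n$ of dimension at most $J-1$.
\end{enumerate}
All choices, and the final output $m\in\R^d$, are Borel functions of a random seed and
of all numbers received so far. They are defined for arbitrary values of those
numbers.
\end{definition}

The cost is the number $T$ of steps. Computation is free, all readings and parameter
vectors may be remembered, and the output need not lie in $\cS_T$. When $\sigma=0$,
$J$ readings per step suffice to know all inner products on $\cW_n$. We consider two
settings.
\begin{itemize}
\item[\textbf{(A)}] \textbf{Planned exploration.} Here $\sigma=0$, and $v_n$ depends only
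on the seed and on the numbers received in steps up to $n-d$. Readings and
recombination remain fully adaptive.
\item[\textbf{(B)}] \textbf{Inexact inner products.} Here $\sigma>0$, and there is no
restriction on $v_n$.
\end{itemize}

\begin{remark}[Existing methods]
For IPD-EAKI on a linear problem, the anomalies stay in their initial range
$\mathcal Q$~\cite[Theorem~2]{CHMW}. The directions explored in iteration $k$ span
$R_k\mathcal Q$, where the dropout mask $R_k$ is independent of the problem. It is enough
to hold the responses on $\mathcal Q$, on $R_k\mathcal Q$ and on the current mean. The
projection, the anomaly transform and, by \eqref{eq:push}, the mean update use only
their inner products. Thus IPD-EAKI, started from $N_p$ particles chosen independently
of the problem, belongs to (A). It has width at most $2N_p$ and makes fewer than $N_p$
steps for initialization and for each iteration.

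The same reasoning places the linear forms of the methods in~\cite{LRT,LLSW,VBD,NS}
in (A). They remain there under any change of inflation, step sizes, momentum or
truncation that is computed from the inner products and leaves the exploration
directions unchanged. Dropout applied to an adaptively moving subspace falls under (B)
if its inner products are inexact. Methods that act on individual components of a
response, such as observation-space localization, are outside
Definition~\ref{def:method}.
\end{remark}

\subsection{Coordinate sweeps}
\label{sec:sweeps}

Suppose that the response of the current iterate $m$ is stored. Evaluating $Fe_i$ and
taking one reading gives
\[
(b-Hm)_i=\langle Fe_i,x\rangle-\langle Fe_i,Fm\rangle .
\]
Consider an update whose $i$th coordinate is computed from this number and from earlier
iterates. Its response can be accumulated from the vectors $Fe_i$ as they pass. Such an
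iteration has width $3$, and its exploration directions run cyclically through the
coordinate vectors. We call $d$ consecutive steps a \emph{sweep}.

\section{Theoretical Analysis}
\label{sec:theory}

We describe a random problem in Section~\ref{sec:random}, prove the lower bound in
Section~\ref{sec:lower}, and show in Section~\ref{sec:upper} how closely it can be
attained. The letter $C$ denotes absolute constants. We write $\Sym$ for the symmetric
$d\times d$ matrices with the Frobenius inner product, and
$w\odot w'=\frac12(ww'^T+w'w^T)$. For $B\in\Sym$, the operator $B\otimes B$ maps $Y$ to
$\langle B,Y\rangle B$.

\subsection{A random inverse problem}
\label{sec:random}

Let $X$ be a standard Gaussian vector in $\Sym$, so that $W_0=\sqrt{2/d}\,X$ is a GOE
matrix. We use two standard facts. First,
$\Prob(\|W_0\|\ge2+y)\le2e^{-dy^2/4}$ for $y>0$~\cite[Theorem~II.11]{DS}. Second, the
expected spectral distribution of $W_0$ is within Kolmogorov distance $Cd^{-1/4}$ of the
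semicircle law on $[-2,2]$~\cite{Bai}.

Set $W=\alpha X$ with $\alpha=\sqrt{2/d}/(1+d^{-1/4})$. The event $\Omega=\{\|W\|<2\}$
satisfies $\Prob(\Omega^c)\le2e^{-\sqrt d}$. Let $\widetilde W$ be $W$ with its eigenvalues
clipped to $[-2,2]$. With $z=q+1/q$ and $u=d^{-1/2}(1,\dots,1)^T$, put
\begin{equation}
\label{eq:hard}
H=\frac{zI-\widetilde W}{z+2},\quad b=\frac{u}{z+2},\quad
F=\begin{bmatrix}H^{1/2}\\0\end{bmatrix},\quad
x=\begin{bmatrix}H^{-1/2}b\\ (\kappa^2-b^TH^{-1}b)^{1/2}\end{bmatrix}.
\end{equation}
Since $(z-2)/(z+2)=\kappa^{-2}$, this problem belongs to $\cP_\kappa$. Both $F^Tx=b$ and
$\|x\|^2=\kappa^2$ are deterministic, so only the readings \eqref{eq:reading} carry
information. The minimizer is
\[
m^*=Gu,\qquad G=(zI-\widetilde W)^{-1},\qquad \|G\|\le\frac1{z-2}\le\frac{\kappa^2}4 .
\]

Clipping is the Frobenius projection onto a convex set. By the resolvent identity,
\begin{equation}
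\label{eq:lip}
X\mapsto G\quad\text{is $\kappa^4d^{-1/2}$-Lipschitz in the Frobenius norm.}
\end{equation}
Orthogonal invariance gives $\E G=gI$ with $g=\E\tr G/d$, and
$a:=\E\|m^*\|^2=\E\tr G^2/d$. For $k=1,2$, the matrix $G^k$ is a monotone function of
$W_0$ with total variation at most $\kappa^{2k}$. On $[-2,2]$ this function differs from
$(z-\lambda)^{-k}$ by at most $C\kappa^{2k+2}d^{-1/4}$. The semicircle integrals of
$(z-\lambda)^{-1}$ and $(z-\lambda)^{-2}$ are $q$ and $q^2/(1-q^2)$. Therefore
\begin{equation}
\label{eq:moments}
|g-q|\le C\kappa^4d^{-1/4},\qquad
\Bigl|a-\frac{q^2}{1-q^2}\Bigr|\le C\kappa^6d^{-1/4}.
\end{equation}

\subsection{The speed limit}
\label{sec:lower}

\begin{theorem}[Lower bound for ensemble-space methods]
\label{thm:lower}
Let $\kappa\ge2$. Consider a possibly randomized ensemble-space method of width $J$ that
makes $T=td$ steps in setting {\rm(A)} or {\rm(B)}. Put
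\[
\delta=(1+t)\frac Jd\quad\text{in {\rm(A)}},\qquad
\delta=(1+t)\Bigl(\frac Jd+\frac{J}{d^2\sigma^2}\Bigr)\quad\text{in {\rm(B)}} .
\]
Then the following statements hold, with an absolute constant $C$.
\begin{enumerate}
\item \textbf{Average error.} On the random problem \eqref{eq:hard},
\begin{equation}
\label{eq:lower}
\frac{\E\|m-m^*\|^2}{\E\|m^*\|^2}\ \ge\ e^{-s(t+1)}-C\kappa^6\delta^{1/4}.
\end{equation}
\item \textbf{Worst-case error.} The right side of \eqref{eq:lower} is a lower bound for
$\mathcal E$ and for
\[
\kappa^2\sup_{\cP_\kappa}\frac{\E[\Phi(m)-\Phi(m^*)]}{\Phi(0)-\Phi(m^*)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Mechanism]
Let $\mu$ be the best current estimate of $m^*$. Lemma~\ref{lem:gain} shows that a method
learns about $m^*$ only to the extent that it has measured $W\mu$, and that this
information is discounted by $q^2$. Lemma~\ref{lem:delay} shows that an increment of $\mu$
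made $\tau d$ steps ago has had at most a fraction $\tau$ of its image measured. Later
readings cover only about $\tau d$ dimensions, and earlier readings were chosen before
the increment was known. Each factor $q^2$ therefore costs a delay that is at best
uniformly distributed over one sweep. This is the origin of \eqref{eq:s}.
\end{remark}

We prepare the proof with some reductions. Write $\eta=\delta^{1/4}$ and $D=JT$. We may
assume that $\kappa^6\eta$ is below a small absolute constant, since otherwise
\eqref{eq:lower} is trivial. Then \eqref{eq:moments} and $1-q^2=4\kappa/(\kappa+1)^2$ give
\begin{equation}
\label{eq:standing}
\frac1d,\ \frac Jd,\ \frac D{d^2}\le\eta^4,\qquad g\le2,\qquad
\frac\kappa{20}\le a\le\kappa,\qquad \frac1\kappa\le1-q^2\le\frac4\kappa .
\end{equation}

Fix the seed. Until the last step of the proof, we feed the method readings computed
with $W$ in place of $\widetilde W$, while the target remains $m^*=Gu$. On $\Omega$ this
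does not change the run. Normalize the vectors $w,w'$, and add void readings so that each
step has exactly $J$. The $j$th reading is then equivalent to
\[
\langle A_j,X\rangle+\rho\,\xi_j,\qquad A_j=w\odot w'\ \text{or}\ 0,\qquad \|A_j\|_F\le1,
\]
where $A_j$ is determined by the earlier readings and $\rho=(z+2)\sigma/\alpha$. In (B) we
have $\rho^2\ge d\sigma^2$, and hence
\begin{equation}
\label{eq:rho}
D/(\rho^2d^2)\le\eta^4 .
\end{equation}

Let $\cG_j$ be the $\sigma$-algebra of the first $j$ readings. By the scalar Kalman update,
$X$ is Gaussian given $\cG_j$. Its covariance $\Gamma_j$ satisfies $\Gamma_0=I$ and
\[
\Gamma_j=\Gamma_{j-1}-B_j\otimes B_j,\qquad
B_j=\frac{\Gamma_{j-1}A_j}{(\langle A_j,\Gamma_{j-1}A_j\rangle+\rho^2)^{1/2}},
\]
with $B_j=0$ if the denominator vanishes. Its mean moves by $\chi_jB_j$, where $\chi_j$ is
standard normal given $\cG_{j-1}$. In particular,
\begin{equation}
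\label{eq:bessel}
\sum_{i\le j}B_i\otimes B_i=I-\Gamma_j\preceq I .
\end{equation}
In (A), $\Gamma_j$ is the orthogonal projection onto $\{A_1,\dots,A_j\}^\perp$. In (B),
$\Gamma_j=(I+\rho^{-2}\sum_{i\le j}A_i\otimes A_i)^{-1}$.

\begin{lemma}[Conditional Poincar\'e inequalities]
\label{lem:poincare}
Let $0\le k\le D$.
\begin{enumerate}
\item For every unit vector $w$, $\Cov(Gw\mid\cG_k)\preceq\kappa^8d^{-1}I$.
\item If $f=f(X)$ is Lipschitz with values in a Euclidean space, then
\[
\E\bigl\|\E[f\mid\cG_k]-\E f\bigr\|^2\le\sum_{j\le k}\E\bigl\|\E[\partial_{B_j}f\mid\cG_k]\bigr\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Gaussian Poincar\'e inequality $\Var\varphi\le\E\|\nabla\varphi\|^2$ for Lipschitz
functions of a standard Gaussian vector.

For (i), apply it conditionally to $w'^TGw$ with $\|w'\|=1$, using \eqref{eq:lip} and
$\Gamma_k\preceq I$.

For (ii), condition on $\cG_{j-1}$, which determines $B_j$ and $\Gamma_j$. Then
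$\E[f\mid\cG_j]=\varphi(\chi_j)$, where
\[
\varphi(y)=\E' f\bigl(\E[X\mid\cG_{j-1}]+yB_j+\Gamma_j^{1/2}X'\bigr)
\]
and $\E'$ averages over an independent copy $X'$ of $X$. Almost surely
$\varphi'(\chi_j)=\E[\partial_{B_j}f\mid\cG_j]$. The $j$th increment of the martingale
$\E[f\mid\cG_j]$ thus has second moment at most
$\E\|\E[\partial_{B_j}f\mid\cG_j]\|^2$. By Jensen's inequality this bound can only increase
when $\cG_j$ is replaced by $\cG_k$. Summing the orthogonal increments proves the claim.
\end{proof}

Let $\cH_n=\cG_{Jn}$ be the history after step $n$, and define
\[
\mu_n=\E[m^*\mid\cH_n],\qquad a_n=\E\|\mu_n\|^2,\qquad
I_n=\frac2d\sum_{j\le Jn}\E\|B_j\mu_n\|^2 .
\]
For $n<0$ set $\mu_n=0$ and $a_n=0$. For all integers $n,n'\le T$,
\begin{equation}
\label{eq:orth}
\E\langle\mu_n,\mu_{n'}\rangle=a_{\min\{n,n'\}},\qquad \E\|m^*-\mu_n\|^2=a-a_n .
\end{equation}
Applying \eqref{eq:bessel} row by row, we find for any matrix $M$ and vector $w$ that
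\begin{equation}
\label{eq:rows}
\sum_j\|MB_jw\|^2=\sum_i\sum_j\langle B_j,M^Te_i\odot w\rangle^2\le\|M\|_F^2\|w\|^2 .
\end{equation}
In particular $I_n\le2a$. The quantity $I_n$ represents the part of $W\mu_n$ that has been
measured.

\begin{lemma}[Gain from the readings]
\label{lem:gain}
For $0\le n\le T$,
\[
a_n\le q^2+q^2I_n+C\kappa^5\eta .
\]
\end{lemma}

\begin{proof}
For $B\in\Sym$, write $\partial_Bm^*=\alpha GBm^*+R(B)$. The remainder vanishes on $\Omega$,
and $\|R(B)\|\le2\kappa^4d^{-1/2}\|B\|_F$ by \eqref{eq:lip}. Let $\bar G=\E[G\mid\cH_n]$. For
$j\le Jn$,
\begin{align*}
\E[\partial_{B_j}m^*\mid\cH_n]
={}&\alpha gB_j\mu_n+\alpha(\bar G-gI)B_j\mu_n\\
&+\alpha\,\E[(G-\bar G)B_j(m^*-\mu_n)\mid\cH_n]+\E[R(B_j)\mid\cH_n].
\end{align*}
For each of the four terms we bound the sum over $j$ of its expected squared norm. Recall
that $\alpha^2\le2/d$ and $\|B_j\|_F\le1$.

The first term contributes at most $g^2I_n$.

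For the second term, Lemma~\ref{lem:poincare}(ii) and \eqref{eq:lip} give
$\E\|\bar G-gI\|_F^2\le D\kappa^8/d$. By \eqref{eq:rows} and $\|\mu_n\|\le\kappa^2$, the
contribution is at most $2\kappa^{12}D/d^2$.

The inner product of the third term with a unit vector $w$ is
$\alpha\langle B_j,\Cov(Gw,m^*\mid\cH_n)\rangle$. The Cauchy--Schwarz inequality, applied to
each column, and Lemma~\ref{lem:poincare}(i) give
\[
\|\Cov(Gw,m^*\mid\cH_n)\|_F^2\le\|\Cov(Gw\mid\cH_n)\|\,\tr\Cov(m^*\mid\cH_n)\le\kappa^{12}/d .
\]
This holds for every $w$, so the contribution is again at most $2\kappa^{12}D/d^2$.

The fourth term contributes at most $4D\kappa^8\Prob(\Omega^c)/d\le C\kappa^8D/d^2$.

Since $\|\E m^*\|=g$, Lemma~\ref{lem:poincare}(ii) and the triangle inequality yield
\[
(a_n-g^2)^{1/2}\le g\sqrt{I_n}+C\kappa^6\eta^2\le g\sqrt{I_n}+C\eta .
\]
Square this inequality, and use $I_n\le2\kappa$ and $|g^2-q^2|\le C\kappa^4\eta$.
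\end{proof}

The next lemma is where the structure of Definition~\ref{def:method} enters. Set
$K=\lceil1/\eta\rceil$ and $h=\lfloor(d-J)/K\rfloor$. By \eqref{eq:standing}, $h\ge1$ and
$K/d\le2\eta^3$.

\begin{lemma}[Delay in measuring new directions]
\label{lem:delay}
In either setting, for $0\le n\le T$,
\[
I_n\le\frac1K\sum_{l=0}^{K-1}a_{n-lh}+C\kappa^5\eta .
\]
\end{lemma}

\begin{proof}
For families $Y=(Y_i)_{i\le d}$ and $Z=(Z_i)_{i\le d}$ of random symmetric matrices, define
\[
\langle Y,Z\rangle_*=\frac2d\sum_{i=1}^d\E\langle Y_i,Z_i\rangle ,
\]
with norm $\|\cdot\|_*$. Operators on $\Sym$ act on each member of a family. Put
$Y_i=\mu_n\odot e_i$ and $\Gamma=\Gamma_{Jn}$. By \eqref{eq:bessel},
\begin{equation}
\label{eq:I}
I_n=\langle Y,(I-\Gamma)Y\rangle_* .
\end{equation}
We construct a part $Z$ of $Y$ that is almost invisible to the readings.

\emph{Construction of $Z$.} Let $n_l=n-lh$. For $1\le l\le K$, set
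\[
\Delta_l=\mu_{n_{l-1}}-\mu_{n_l},\qquad
\cV_l=\cS_{n_l}+\Span\{v_{n_l+1},\dots,v_n\},
\]
where $\cS_k=\{0\}$ and $v_k=0$ for $k\le0$. Definition~\ref{def:method} implies that
$\cV_1\subseteq\dots\subseteq\cV_K$, that $\dim\cV_l\le J+lh\le d$, and that
$\cW_k\subseteq\cV_l$ for all steps $k$ with $n_l<k\le n$. Starting with $l=K$ and extending
orthonormal bases, choose measurable orthogonal projections
\[
P_1\succeq\dots\succeq P_K,\qquad P_l\cV_l=\{0\},\qquad \operatorname{rank}P_l=d-J-lh .
\]
Define $Z^l_i=\Delta_l\odot P_le_i$ and $Z=\sum_{l=1}^KZ^l$.

For orthogonal projections $P,P'$ and vectors $w,w'$,
\[
2\sum_i\langle w\odot Pe_i,\,w'\odot P'e_i\rangle=\langle w,w'\rangle\tr(PP')+w^TP'Pw' .
\]
The traces $\tr P_l$ and $\tr(P_lP_{l'})$ are deterministic. Hence \eqref{eq:orth} shows that
$\langle Y,Z\rangle_*$ and $\|Z\|_*^2$ both equal
\[
\sum_{l=1}^K\frac{d-J-lh}{d}\,(a_{n_{l-1}}-a_{n_l})
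\]
up to an error of at most $Ka/d$. Also $\|Y\|_*^2=(1+1/d)a_n$. Since
$(d-J-lh)/d\ge1-l/K-J/d$, summation by parts gives
\begin{equation}
\label{eq:YZ}
\|Y-Z\|_*^2\le a_n-\sum_{l=1}^K\Bigl(1-\frac lK\Bigr)(a_{n_{l-1}}-a_{n_l})+C\kappa\eta
=\frac1K\sum_{l=0}^{K-1}a_{n_l}+C\kappa\eta .
\end{equation}

\emph{Recent readings.} Let $\Sym(\cV_l)=\Span\{w\odot w':w,w'\in\cV_l\}$. This space contains
every $A_j$ from the steps $n_l+1,\dots,n$. Because $P_l\cV_l=\{0\}$,
\begin{equation}
\label{eq:recent}
Z_i^l\perp\Sym(\cV_l).
\end{equation}

\emph{Earlier readings.} Suppose that $n_l\ge0$. Let $M_1,\dots,M_D\in\Sym$ be
$\cH_{n_l}$-measurable, with $\|M_j\|_F\le1$. By Lemma~\ref{lem:poincare}(i),
\[
\E[\Delta_l\Delta_l^T\mid\cH_{n_l}]\preceq\Cov(m^*\mid\cH_{n_l})\preceq\kappa^8d^{-1}I .
\]
Consequently
\begin{equation}
\label{eq:old}
\frac2d\sum_{i,j}\E\langle M_j,Z_i^l\rangle^2
=\frac2d\sum_j\E\|P_lM_j\Delta_l\|^2
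\le\frac2d\sum_j\E\|M_j\Delta_l\|^2\le\frac{2\kappa^8D}{d^2}.
\end{equation}
The projection $P_l$ may depend on $\Delta_l$, since it is discarded before the expectation
is evaluated. If $n_l<0$, there are no earlier readings and no estimate is needed.

\emph{Conclusion in setting} (A). Since $n-n_l\le d$, the subspace $\cV_l$ is
$\cH_{n_l}$-measurable when $n_l\ge0$. Let $\mathcal N_l$ be the orthogonal complement of
$\Sym(\cV_l)$ in
\[
\Sym(\cV_l)+\Span\{A_j:j\le Jn_l\}.
\]
It is $\{0\}$ if $n_l<0$. Otherwise it is $\cH_{n_l}$-measurable and has dimension at most $D$.
Let $\Pi_l$ be the orthogonal projection onto $\mathcal N_l$. Applying \eqref{eq:old} to an
orthonormal basis of $\mathcal N_l$ gives $\|\Pi_lZ^l\|_*^2\le2\kappa^8\eta^4$.

By \eqref{eq:recent}, $(I-\Pi_l)Z_i^l$ is orthogonal to both $\Sym(\cV_l)$ and $\mathcal N_l$,
and hence to all $A_j$ with $j\le Jn$. Thus $Z'=\sum_l(I-\Pi_l)Z^l$ satisfies
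$(I-\Gamma)Z'=0$. As $I-\Gamma$ is an orthogonal projection, \eqref{eq:I} gives
\[
\sqrt{I_n}\le\|Y-Z'\|_*\le\|Y-Z\|_*+\sqrt2\,K\kappa^4\eta^2\le\|Y-Z\|_*+3\kappa^4\eta .
\]
Square this and apply \eqref{eq:YZ}, whose right side is at most $C\kappa$.

\emph{Conclusion in setting} (B). Here $\Gamma=(I+S)^{-1}$ with
$S=\rho^{-2}\sum_{j\le Jn}A_j\otimes A_j$. The inequality
$\langle Y,\Gamma Y\rangle_*\ge2\langle Y,Z\rangle_*-\langle Z,(I+S)Z\rangle_*$ and \eqref{eq:I} give
\[
I_n\le\|Y-Z\|_*^2+\langle Z,SZ\rangle_*\le\|Y-Z\|_*^2+K\sum_{l=1}^K\langle Z^l,SZ^l\rangle_* .
\]
By \eqref{eq:recent}, only the readings with $j\le Jn_l$ contribute to the $l$th summand. By
\eqref{eq:old} and \eqref{eq:rho}, the last term is at most
$2K^2\kappa^8\eta^4\le C\kappa^2\eta$. The claim again follows from \eqref{eq:YZ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), let $r_n=(a-a_n)/a$, so that $r_n=1$ for $n<0$. By \eqref{eq:moments} and
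\eqref{eq:standing}, $|a-q^2-q^2a|\le C\kappa^5\eta$. Combining this with
Lemmas~\ref{lem:gain} and~\ref{lem:delay}, and dividing by $a\ge\kappa/20$, we obtain the renewal
inequality
\begin{equation}
\label{eq:renewal}
r_n\ge\frac{q^2}K\sum_{l=0}^{K-1}r_{n-lh}-C\kappa^4\eta,\qquad 0\le n\le T .
\end{equation}

We compare $r_n$ with $\varphi_n=e^{-s(1+n/d)}$, which is at most $1$ for $n\ge-d$. We have
$s\le8$ and $|lh/d-l/K|\le(J+K)/d$. A Riemann sum for \eqref{eq:s} therefore gives
$q^2K^{-1}\sum_{l<K}e^{slh/d}\ge1-C\eta$. Hence
\[
\varphi_n\le\frac{q^2}K\sum_{l=0}^{K-1}\varphi_{n-lh}+C\eta,\qquad n\ge0 .
\]
Let $M=\max_{-d\le n\le T}(\varphi_n-r_n)$. If $M>0$, the maximum is attained at some $n\ge0$.
Subtracting \eqref{eq:renewal} there gives $M\le q^2M+C\kappa^4\eta$. In all cases
$M\le C\kappa^5\eta$, and so
\[
r_T\ge e^{-s(t+1)}-C\kappa^5\eta .
\]

It remains to return to the true readings. Let $m'$ be the output of the run with $W$, projected
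onto the ball of radius $\kappa^2$. This ball contains $m^*$, and the two runs agree on $\Omega$.
Since $m'$ is $\cH_T$-measurable, \eqref{eq:orth} yields
\[
\E\|m-m^*\|^2\ge\E\|m'-m^*\|^2-4\kappa^4\Prob(\Omega^c)\ge a\,r_T-C\kappa^4\eta .
\]
The resulting bound is uniform in the seed. Averaging over the seed and dividing by $a$ proves
\eqref{eq:lower}.

For (ii), every realization of \eqref{eq:hard} lies in $\cP_\kappa$, so
$\E\|m-m^*\|^2\le\mathcal E\,\E\|m^*\|^2$. The statement about the objective follows from
$\Phi(m)-\Phi(m^*)=\frac12\|F(m-m^*)\|^2$ and the bounds on the singular values of $F$.
\end{proof}

\begin{remark}[Growing condition numbers]
The theorem does not require $\kappa$ to be fixed. In setting (A), let $\varepsilon<1/2$ and
$d/J\ge C\kappa^{25}\varepsilon^{-4}\log(1/\varepsilon)$. Then \eqref{eq:lower} and
\eqref{eq:s-bounds} show that $\mathcal E\le\varepsilon$ forces
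$T\ge d\,(s^{-1}\log(1/(2\varepsilon))-1)$. We have not optimized these powers. Some condition of
this kind is necessary, by Theorem~\ref{thm:upper}(iii) below.
\end{remark}

\subsection{Attaining the limit}
\label{sec:upper}

Parts (i) and (iii) of the next theorem are standard algorithms written in the form of
Definition~\ref{def:method}. Part (ii) shows that the exponent in \eqref{eq:lower} cannot be
improved.

\begin{theorem}[Upper bounds]
\label{thm:upper}
Fix $\kappa\ge2$. In setting {\rm(A)}, the following statements hold.
\begin{enumerate}
\item \textbf{Arbitrary problems.} A method of width $3$ achieves $\mathcal E\le4q^{2k}$ in $k$
sweeps. For fixed $k$, the same bound holds up to $o(1)$ in setting {\rm(B)} if
$d\sigma^2\to0$.
\item \textbf{The random problem.} For every $t>0$ and $\varepsilon>0$, there are methods of width
$3$ with at most $td$ steps such that, on \eqref{eq:hard},
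\[
\limsup_{d\to\infty}\frac{\E\|m-m^*\|^2}{\E\|m^*\|^2}\le e^{-s(t-1)}+\varepsilon .
\]
\item \textbf{Wide ensembles.} A method of width $J\ge2$ finds $m^*$ exactly in
$\lceil d/(J-1)\rceil$ sweeps, whatever the value of $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply the Chebyshev semi-iteration for the interval $[\kappa^{-2},1]$ to
$Hm=b$~\cite{GV}. It has the form
\[
m_{k+1}=m_k+\gamma_k(b-Hm_k)+\gamma_k'(m_k-m_{k-1})
\]
and satisfies $\|m_k-m^*\|\le2q^k\|m^*\|$. By Section~\ref{sec:sweeps}, each iteration takes one
sweep. With inexact readings, the error in $b-Hm_k$ has conditional second moment
$d\sigma^2\|m_k\|^2$. For $d\sigma^2\le1$, induction on $k$ bounds the $L^2$ distance from the exact
iterate by $\sigma\sqrt d\,\|m^*\|$ times a constant that depends only on $\kappa$ and $k$.

For (ii), fix an integer $K$ and split the coordinates into $K$ blocks whose sizes differ by at most
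one. Let $E_1,\dots,E_K$ be the corresponding projections, with indices taken modulo $K$. Set $m_n=0$
for $n\le0$ and
\begin{equation}
\label{eq:sor}
m_n=(I-E_n)m_{n-1}+E_n\Bigl(qu+q\widetilde Wm_{n-1}-\frac{q^2}K\sum_{k=1}^Km_{n-1-k}\Bigr).
\end{equation}
Since $u+\widetilde Wm=zm+(z+2)(b-Hm)$, this is a sweep method as in Section~\ref{sec:sweeps}. It
reaches $m_n$ in at most $n\lceil d/K\rceil$ steps.

We compute its limit for fixed $n$ and $K$. Conjugation by a diagonal sign matrix fixes each $E_k$ and
preserves the law of $\widetilde W$. Therefore $\E\,u^Tpu=\E\tr p/d$ for every noncommutative
polynomial $p$ in these matrices. Moreover, $\|\widetilde W-W_0\|\to0$ in every $L^r$, $r<\infty$. By
asymptotic freeness of the GOE and deterministic matrices~\cite[Section~5.4]{AGZ}, the limit of
$\E\tr p/d$ is the corresponding moment of a standard semicircular element and a free family of $K$
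orthogonal projections of trace $1/K$.

These moments have the following Fock space representation. Let $\mathcal K$ be the $L^2$ space of the
uniform probability on $\{1,\dots,K\}$, and consider $\bigoplus_{j\ge1}\mathcal K^{\otimes j}$. Let $u$
be the constant function $1\in\mathcal K$. Let $E_k$ multiply the first tensor factor by the indicator
of $k$, and let $\ell f=1\otimes f$. Then
\begin{equation}
\label{eq:fock}
\ell^*E_k\ell=K^{-1}I,\qquad \ell^*E_ku=0 .
\end{equation}
Replace $\widetilde W$ by $\ell+\ell^*$. Expanding $\langle u,pu\rangle$ with \eqref{eq:fock} gives the
sum over noncrossing pairings that defines the free moment. Since $(z-\lambda)^{-1}$ is a uniform limit
of polynomials on $[-2,2]$, the limits of $\E\|m_n-m^*\|^2$ and $\E\|m^*\|^2$ can be computed in this
space.

There $m^*=\sum_{j\ge0}q^{j+1}\ell^ju$, as one checks by applying $z-\ell-\ell^*$. Hence
$m^*=q(u+\ell m^*)$ and $\|E_km^*\|^2=\|m^*\|^2/K$. We claim that
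\begin{equation}
\label{eq:claim}
E_nm_n=qE_n(u+\ell m_{n-1}),\qquad n\ge1 .
\end{equation}
Each block keeps the value from its last update, so $m_{n-1}=\sum_{k=1}^KE_{n-k}m_{n-k}$. If
\eqref{eq:claim} holds at all earlier positive indices, then \eqref{eq:fock} gives
\[
\ell^*m_{n-1}=\frac qK\sum_{k=1}^Km_{n-1-k}.
\]
The last term in \eqref{eq:sor} thus cancels $q\ell^*m_{n-1}$, which proves \eqref{eq:claim}.

Let $r_n=\|m_n-m^*\|^2/\|m^*\|^2$. By \eqref{eq:claim} and \eqref{eq:fock}, a block last updated at
index $j$ contributes $q^2r_{j-1}/K$ to $r_n$. A block not yet updated contributes $1/K$. Hence
$r_n\le1$ for all $n\ge0$, and
\[
r_n=\frac{q^2}K\sum_{k=1}^Kr_{n-k},\qquad n\ge K .
\]
Let $s_K>0$ solve $q^2K^{-1}\sum_{k=1}^Ke^{s_Kk/K}=1$. Induction gives $r_n\le e^{-s_K(n/K-1)}$, and
$s_K\to s$ as $K\to\infty$. Take $n$ to be the largest integer below $Kt$, and then take $K$ large.

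For (iii), divide the coordinates into groups of size at most $J-1$. For each group, evaluate and keep
its responses, and then pass through the remaining coordinates. One sweep reads the rows of $H$ indexed
by that group. After all sweeps, $H$ and $b$ are known.
\end{proof}

\begin{remark}[Relation to over-relaxation]
On the block being updated, $K-1$ of the $K$ iterates in the last sum of \eqref{eq:sor} coincide with
$m_{n-1}$. Up to a term with coefficient $q^2/K$, the update is therefore
$m\leftarrow m+(1+q)^2E_n(b-Hm)$. The diagonal entries of $H$ are close to $z/(z+2)$, so the relaxation
parameter is $1+q^2$. This is the value that Young~\cite{Young} found to be optimal for consistently
ordered matrices.
\end{remark}

\begin{corollary}[Cost of a small ensemble]
\label{cor:main}
Let $d\to\infty$, let $J=J(d)\ge3$, and fix $\varepsilon\in(0,1)$. In {\rm(i)} and {\rm(ii)}, fix
$\kappa\ge2$, assume $J=o(d)$, and work either in {\rm(A)} or in {\rm(B)} with
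$\sqrt J/d\ll\sigma\ll1/\sqrt d$.
\begin{enumerate}
\item \textbf{Evaluation complexity.} The least number $T_\varepsilon$ of steps with which a method of
width $J$ achieves $\mathcal E\le\varepsilon$ satisfies
\[
\frac{\log(1/\varepsilon)}{s}-1\le\liminf\frac{T_\varepsilon}d\le\limsup\frac{T_\varepsilon}d
\le\frac{\log(4/\varepsilon)}{2\log(1/q)}+1\le\frac{2\log(4/\varepsilon)}{s}+1 .
\]
\item \textbf{Contraction rate.} Suppose that a method of width $J$ makes at most $N_p\le J$ steps for
initialization and for each iteration. Suppose also that its iterates satisfy
\[
\E[\Phi(m_k)-\Phi(m^*)]\le A(1-\beta)^k[\Phi(0)-\Phi(m^*)]
\]
on $\cP_\kappa$ for all $k$, with $\beta=\beta(d)\in(0,1)$ and $A$ independent of $d$. Then
\[
\beta\le(s+o(1))\frac{N_p}d\le\frac{(8+o(1))N_p}{(\kappa-1)d}.
\]
\item \textbf{Independence of conditioning.} In setting {\rm(A)}, width $J$ permits
$\mathcal E\le\varepsilon$ in $O(d)$ steps, with a constant independent of $\kappa$, if and only if
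$\liminf J/d>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the assumptions of (i) and (ii), $\delta\to0$ for bounded $t$. Part (i) then follows from
Theorem~\ref{thm:lower}(ii), Theorem~\ref{thm:upper}(i) and \eqref{eq:s-bounds}.

For (ii), fix $t>0$ and take $k=\lfloor td/N_p\rfloor-1$. Theorem~\ref{thm:lower}(ii) gives
$A\kappa^2e^{-\beta k}\ge e^{-s(t+1)}-o(1)$. Hence
\[
\limsup\frac{\beta d}{N_p}\le\frac{s(t+1)+\log(A\kappa^2)}{t},
\]
and we let $t\to\infty$.

For (iii), sufficiency is Theorem~\ref{thm:upper}(iii). Conversely, suppose that $J/d\to0$ along a
subsequence and that $td$ steps suffice for every $\kappa$. By \eqref{eq:s-bounds}, some fixed $\kappa$
has $e^{-s(t+1)}>\varepsilon$. This contradicts Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For ensemble-space methods with planned exploration, or with sufficiently inexact inner products, a
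sublinear ensemble cannot carry the conditioning-independent rate of inflated EKI to the whole parameter
space. Dimension and conditioning multiply in the number of forward evaluations. In this regime a larger
ensemble offers parallel evaluation, but at most a factor of two in the worst-case exponent per
evaluation. The factor $\kappa^{-2}$ in the guarantee of~\cite{CHMW} can be improved to $\kappa^{-1}$
within this class, and no further.

Three questions are not settled here. The lower bound does not cover exact inner products combined with
fully adaptive exploration. It needs $d/J$ to exceed a large power of $\kappa/\varepsilon$, whereas the
competing method of Theorem~\ref{thm:upper}(iii) takes over only when $d/J$ is of order
$\kappa\log(1/\varepsilon)$. Finally, the exponent $s$ is exact for the random problem \eqref{eq:hard},
while the worst-case exponent is only located in $[2\log(1/q),\,s]$.

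\end{document}
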